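# Sharp bounds on the gain from artificial data in Gaussian fixed design regression over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function from a convex class is estimated from $n$ real observations with Gaussian errors and from artificial data. The artificial data are independent of these errors and have expected squared $L_2$ error at most $\Delta^2$. Let $R(\sigma)\in(0,\infty)$ be the minimax risk of the real data at noise level $\sigma$, and let $R(\sigma,\Delta)$ be that of both kinds of data. We prove for all $n,k\in\mathbb N$ that

$$\frac{1-1/k}{\Delta^2}+\frac1{k^2R(\sigma/k)}\;\le\;\frac1{R(\sigma,\Delta)}\;\le\;\frac1{\Delta^2}+\frac1{R(\sigma)} .$$

Spaces of trigonometric polynomials give equality on the right. A sequence of simplices gives asymptotic equality on the left for every $k$. Thus combining the data can at most halve the risk of the better single source. It strictly reduces that risk, for suitable $\Delta$, whenever $R(\sigma/k)<R(\sigma)/k$ for some $k$. For bounded Hölder classes of order $p\ge1$ the relative reduction does not vanish as $n\to\infty$. For deterministic artificial data the factor two holds asymptotically, provided the class is uniformly Lipschitz and $nR(\sigma)\to\infty$.

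*AMS classification:* Primary 62G08; secondary 62C20.

*Key words and phrases:* Artificial data, convex classes, fixed design regression, $L_2$ error, minimax lower bound.

## 1 Introduction

Suppose that we observe real data

$$Y_i=m(i/n)+\sigma W_i\qquad(i=1,\dots,n),\tag{1}$$

where $W_1,\dots,W_n$ are independent standard normal and $\sigma>0$ is known. To estimate $m:[0,1]\to\mathbb R$ we may also use artificial data $\hat Y_1,\dots,\hat Y_N$, about which we know only that

$$\frac1N\sum_{j=1}^N|\hat Y_j-m(j/N)|^2\le\Delta^2 .\tag{2}$$

Furer, Kohler and Krzyżak (2012) analyzed the least squares estimate with total weight $w$ on the real data and $1-w$ on the artificial data. For $(p,C)$-smooth $m$, their bound on the $L_2$ error is, up to a constant factor and a discretization term,

$$(w/n)^{2p/(2p+1)}+(1-w)\Delta^2 .\tag{3}$$

This is the risk of $n/w$ real observations plus $(1-w)\Delta^2$. It is concave in $w$, and they concluded that one kind of data suffices for the best rate. In their simulations, however, equal weights beat both pure estimates when the two sources were about equally accurate. They described this as a finite sample effect.

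We determine how far a bound of the form (3) can be improved over all estimates and all convex classes. If $1/w$ is an integer, then $n/w$ can be replaced by $n/w^2$ and both constant factors by one, and this is best possible. In (3) the first term then becomes convex in $w$. We also prove a lower bound which limits the resulting gain to a factor of two.

### 1.1 Minimax risks for real and artificial data

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $H=L_2[0,1]$. Throughout, $\mathcal F$ is a convex set of continuous functions on $[0,1]$. Write $\mathbf m=(m(i/n))_{i\le n}$, so that $Y=\mathbf m+\sigma W$, and set

$$R(\sigma)=\inf_T\sup_{m\in\mathcal F}\mathbf E\|T(Y)-m\|^2 .$$

We assume $0<R(\sigma)<\infty$. Note that $R(\sigma/k)$ is the minimax risk of $k^2$ independent repetitions of (1).

We regard the artificial data as a random element $A$ of $H$ which is independent of $W$ and satisfies

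$$\mathbf E\|A-m\|^2\le\Delta^2\tag{4}$$

for a given $\Delta>0$. Its distribution is unknown and may depend on $m$. Define

$$R(\sigma,\Delta)=\inf_T\sup_{m,A}\mathbf E\|T(Y,A)-m\|^2,$$

where the supremum is over all $m\in\mathcal F$ and all such $A$. Allowing only deterministic $A$ defines $R^{\det}(\sigma,\Delta)\le R(\sigma,\Delta)$.

The smallest maximal risk attainable with only one kind of data is $\min\{R(\sigma),\Delta^2\}$ (Lemma 2 below). We therefore measure the gain from combining them by

$$G=\sup_{\Delta>0}\frac{\min\{R(\sigma),\Delta^2\}}{R(\sigma,\Delta)}\ge1,\tag{5}$$

and define $G^{\det}\ge G$ in the same way. By Lemma 2, both suprema are attained at $\Delta^2=R(\sigma)$. We add an index $n$ when the sample size varies.

**Remark 1.** For Lipschitz classes, little changes if only $N$ artificial values are available. Let $R^{(N)}(\sigma,\Delta)$ be the minimax risk when (2) holds in expectation, and let all $m\in\mathcal F$ be $L$-Lipschitz with $L/N<\Delta$. We can pass from $(\hat Y_j)$ to a step function $A$, and from $A$ to its averages over the intervals $((j-1)/N,j/N]$. Either step increases the root mean squared error by at most $L/N$. Hence Lemma 2 gives

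$$\Big(1-\frac{L}{N\Delta}\Big)^2\le\frac{R^{(N)}(\sigma,\Delta)}{R(\sigma,\Delta)}\le\Big(1+\frac{L}{N\Delta}\Big)^2 .$$

The same holds for deterministic data.

### 1.2 Discussion of related results

The closest lower bound is due to Zhou (2026). For random design, and a predictor whose error is $p$-smooth with norm at most $\Delta$, it has order $\min\{\Delta^2,n^{-2p/(2p+d)}\}$ in dimension $d$. A matching upper bound is given there up to a term of order $1/n$. Cai and Pu (2024) obtain minimax rates, up to logarithmic factors, for regression with a biased source sample. Neykov (2022) determines the Gaussian minimax risk of a convex set up to universal constants. Results of this precision cannot distinguish a gain of two from no gain.

Jain, Montanari and Sasoglu (2024) study weighted empirical risk minimization with surrogate data. They compute its risk for an unrestricted normal mean; the calculation for least squares in Theorem 3 a) is of the same kind. For ridge-type estimates they obtain bounds which, like ours, depend on the squared weights, with an unspecified constant in front of the stochastic term.

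Combining two samples can also improve the rate when they carry complementary information, for example through different designs or a known operator; see Wu et al. (2026) and Xiang, Zhou and Yang (2026). Theorem 2 excludes this under (4). To our knowledge, inequalities with sharp constants for arbitrary convex classes have not been given before.

Our proofs use several known ideas. Averaging independent draws within a convex set is Maurey's method (Pisier (1981)). The projections in Lemma 4 go back to Hoeffding (1948); compare also Dembo, Kagan and Shepp (2001). Reverse hypercontractivity was developed as a tool for converse bounds by Liu, van Handel and Verdú (2020). The asymptotic risk of the simplex in Theorem 3 b) is a variant of a result of Zhang (2012) on very sparse $\ell_p$ balls.

### 1.3 Outline

Section 2 states the upper and lower bounds. Section 3 gives classes for which they are sharp. The proofs are in Section 4, and two auxiliary lemmas are proved in the Appendix.

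## 2 Main results

For $w\in(0,1]$ and $l=\lfloor1/w\rfloor$ set

$$\kappa(w)=\max\Big\{\sum_i\lambda_i^2:\ 0\le\lambda_i\le w,\ \sum_i\lambda_i\le1\Big\}=lw^2+(1-lw)^2 .\tag{6}$$

The function $\kappa$ is strictly increasing and satisfies $w-w^2/4\le\kappa(w)\le w$. It equals $w$ when $1/w$ is an integer.

**Theorem 1.** *Let $\mathcal F$ be convex, $n\in\mathbb N$ and $\Delta>0$.*

*a) For every $w\in(0,1]$ and $a\in H$ there is an estimate $T_a$ with*

$$\mathbf E\|T_a(Y)-m\|^2\le R(w\sigma)+(1-\kappa(w))\,\|a-m\|^2\qquad\text{for all }m\in\mathcal F .$$

*Moreover,*

$$R(\sigma,\Delta)\le R(w\sigma)+(1-\kappa(w))\,\Delta^2 .\tag{7}$$

*b) For every $k\in\mathbb N$,*

$$\frac1{R(\sigma,\Delta)}\ge\frac{1-1/k}{\Delta^2}+\frac1{k^2R(\sigma/k)} .\tag{8}$$

The next result is the lower bound.

**Theorem 2.** *Let $\mathcal F$ be convex, $n\in\mathbb N$ and $\Delta>0$.*

*a) We have*

$$R(\sigma,\Delta)\ge\frac{R(\sigma)\,\Delta^2}{R(\sigma)+\Delta^2}.\tag{9}$$

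*If $\Delta^2\ge R(\sigma)$, then also $R(\sigma,\Delta)\ge R(\sigma/\sqrt2)$.*

*b) If all functions in $\mathcal F$ are $L$-Lipschitz, then for every $\eta\in(0,1]$,*

$$R^{\det}(\sigma,\Delta)\ge\frac{R(\sigma)\,\Delta^2}{R(\sigma)+\Delta^2}\left(1-2\eta-\frac{2\sigma\eta^{-3/2}+4L/\sqrt n}{\sqrt{nR(\sigma)}}\right)_+^2 .\tag{10}$$

**Remark 2.** a) For $w=1/k$, the right side of (7) is the minimax risk of $n/w^2$ real observations on the repeated design, plus $(1-w)\Delta^2$. This is the improvement of (3) announced above. The scope is different: (3) concerns least squares with sub-Gaussian errors, whereas we assume Gaussian errors and obtain $T_a$ from a minimax theorem, without an efficient algorithm.

b) If $a\in\mathcal F$, one could apply a minimax estimate to $wY+(1-w)\mathbf a$. The triangle inequality then gives the bound $(\sqrt{R(w\sigma)}+(1-w)\Delta)^2$ when $\|a-m\|\le\Delta$. By Lemma 2 this is never below $\min\{R(\sigma),\Delta^2\}$, so this simpler argument shows no gain.

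c) Independence of $A$ and $W$ cannot be omitted in Theorem 1. Without it, $A$ could be a minimax estimate computed from $Y$, which satisfies (4) with $\Delta^2=R(\sigma)$ and adds no information.

d) Some correction factor in (10) is necessary. For the class of constant functions, $R(\sigma)=\sigma^2/n$ and $R^{\det}(\sigma,\sigma/\sqrt n)\approx0.45\,\sigma^2/n$. This is the bounded normal mean problem solved by Casella and Strawderman (1981).

The two theorems bound the gain in terms of the risk of the real data alone.

**Corollary 1.** *For every convex class and every $n$,*

$$1+\sup_{k\in\mathbb N}\Big(\frac{R(\sigma)}{k^2R(\sigma/k)}-\frac1k\Big)\le G\le\frac{R(\sigma)}{R(\sigma/\sqrt2)}\le2 .$$

*In particular, $G>1$ if $R(\sigma/k)<R(\sigma)/k$ for some $k$.*

*Let $\sigma$ be fixed, and let $\mathcal F_n$ be convex classes of $L_n$-Lipschitz functions with $L_n=O(\sqrt n)$ and $nR_n(\sigma)\to\infty$. Then $\limsup_nG_n^{\det}\le2$.*

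**Proof.** Apply (8) and Theorem 2 a) with $\Delta^2=R(\sigma)$, and use $R(\sigma/\sqrt2)\ge R(\sigma)/2$ from Lemma 2. For the last assertion, let first $n\to\infty$ and then $\eta\to0$ in (10). □

Next we consider classes which do not depend on $n$. For $p=l+\beta$ with $l\in\mathbb N_0$ and $\beta\in(0,1]$, a function is $(p,C)$-smooth if its $l$-th derivative is Hölder continuous with exponent $\beta$ and constant $C$. Set

$$\gamma(\alpha)=1+\sup_{k\in\mathbb N}\big(k^{2\alpha-2}-k^{-1}\big).$$

Then $\gamma(\alpha)>1$ exactly when $\alpha>1/2$, and $\gamma(\alpha)\to2$ as $\alpha\uparrow1$.

**Corollary 2.** *Fix $\sigma$ and a convex class $\mathcal F$ with at least two elements which is uniformly bounded and uniformly Lipschitz.*

*a) If $R_n(\sigma)=O(n^{-\alpha})$, then $\limsup_nG_n\ge\gamma(\alpha)$. In particular, every such class has $\limsup_nG_n>1.14$. If the rate holds for every $\alpha<1$, then $\limsup_nG_n=2$.*

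*b) Let $p\ge1$ and $C,L>0$, and let $\mathcal F$ consist of all $(p,C)$-smooth functions bounded by $L$. Then, with $\alpha=2p/(2p+1)$,*

$$1<\liminf_nG_n\le2^\alpha\qquad\text{and}\qquad\gamma(\alpha)\le\limsup_nG_n\le\limsup_nG_n^{\det}\le2 .$$

**Proof.** Write $r_n=R_n(\sigma)$. Corollary 1 and Lemma 3 below give, for each fixed $k\ge2$,

$$1-\frac1k+\frac{r_n}{k^2r_{k^2n}}-o(1)\le G_n\le\frac{r_n}{r_{2n}}+o(1).\tag{11}$$

We use the classical fact that the class in b) satisfies $c_1n^{-\alpha}\le r_n\le c_2n^{-\alpha}$ with $c_1,c_2>0$ (Tsybakov (2009), Sections 1.6 and 2.6).

a) Suppose $\limsup_nr_n/r_{k^2n}<k^{2\alpha}$. Then $r_{k^2n}\ge br_n$ for some $b>k^{-2\alpha}$ and all large $n$. Iterating contradicts $r_n=O(n^{-\alpha})$. So (11) gives $\limsup_nG_n\ge1-1/k+k^{2\alpha-2}$ for every $k$. For a bounded Lipschitz class we can always take $\alpha=2/3$, and $k=3$ gives $\gamma(2/3)>1.14$. The last assertion follows from $\gamma(\alpha)\to2$ and $G_n\le2$.

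b) By (11), $\liminf_nG_n\ge1-1/k+(c_1/c_2)k^{2\alpha-2}$. This exceeds one for large $k$ because $\alpha>1/2$. If $\liminf_nr_n/r_{2n}>2^\alpha$, iteration contradicts $r_n\ge c_1n^{-\alpha}$. Hence $\liminf_nG_n\le2^\alpha$. The remaining inequalities follow from a) and Corollary 1. □

For smooth classes, therefore, the advantage of using both kinds of data persists as $n\to\infty$, even against the best estimate based on one kind. By Remark 1, it is enough to have $N$ artificial points with $N/n^{p/(2p+1)}\to\infty$. Letting $p\to\infty$ shows that the constant two for deterministic data in Corollary 1 is optimal. We do not determine the exact gain of an individual Hölder class.

## 3 Application to two extremal classes

The following examples show that Theorems 1 and 2 are sharp.

**Theorem 3.** *a) Let $\mathcal F$ be the space of trigonometric polynomials of period one and degree at most $J$, where $2J<n$. Then (9) is an equality for every $\Delta$, and $G=2$. The minimax risk is attained by the weighted least squares estimate*

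$$\arg\min_{f\in\mathcal F}\Big(\frac wn\sum_{i=1}^n|f(i/n)-Y_i|^2+(1-w)\|f-A\|^2\Big),\qquad w=\frac{\Delta^2}{\Delta^2+R(\sigma)} .$$

*b) Let $J=\lfloor n^{1/4}\rfloor$, $\varphi_j(x)=\sqrt2\cos(2\pi jx)$ and $\tau=\sigma\sqrt{2\log(J)/n}$. Let $\mathcal F_n$ be the convex hull of $0,\tau\varphi_1,\dots,\tau\varphi_J$. Then, as $n\to\infty$,*

$$\frac{R_n(w\sigma)}{\tau^2}\to\kappa(w)\quad\text{for every }w\in(0,1],\qquad\frac{R_n^{\det}(\sigma,\tau)}{\tau^2}=\frac{R_n(\sigma,\tau)}{\tau^2}\to1 .$$

*Consequently, at $\Delta=\tau$ the ratio of the two sides of (7) tends to one for every $w$, and so does that of (8) for every $k$. Furthermore, $G_n\to1$ and $G_n^{\det}\to1$.*

**Remark 3.** a) In part a) the largest gain occurs for $\Delta^2=R(\sigma)$ and $w=1/2$. Equally accurate sources and equal weights are also the configuration in which Furer, Kohler and Krzyżak observed an improvement.

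b) By part b), for no $w$ can one decrease either coefficient in (7), or the noise level $w\sigma$, while leaving the rest unchanged. The simplices also satisfy $R_n(\sigma/k)/R_n(\sigma)\to1/k$, so the gain can vanish asymptotically at the threshold in Corollary 1. Their sup norms and Lipschitz constants tend to zero. They therefore satisfy the bounds by $\log n$ imposed by Furer, Kohler and Krzyżak.

c) The proof of Theorem 2 needs only that $\mathcal F$ is star-shaped about one of its points. Theorem 1 fails in that generality. For the union of the segments $[0,\tau\varphi_j]$, the proof of part b) gives $R_n(\sigma,\tau)\sim\tau^2$ and $R_n(\sigma/2)\le(1/4+o(1))\tau^2$. This violates (7) for $w=1/2$.

## 4 Proofs

The risks do not change when $\mathcal F$ is translated, so we assume $0\in\mathcal F$. Then $t\mathcal F\subseteq\mathcal F$ for $t\in[0,1]$. By Jensen's inequality, allowing randomized estimates does not change any minimax risk.

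### 4.1 Auxiliary results

The letter $M$ always denotes a random element of $\mathcal F$ with finitely many values, independent of the Gaussian errors. Its variance and Bayes risk are

$$v(M)=\mathbf E\|M-\mathbf EM\|^2,\qquad B(M,\sigma)=\mathbf E\big\|M-\mathbf E\{M\mid\mathbf M+\sigma W\}\big\|^2 .$$

One can always add noise to the data. Hence $B(M,\sigma)$ and all our minimax risks are nondecreasing in $\sigma$.

The first lemma is a version of the classical minimax theorem. It is proved in the Appendix.

**Lemma 1.** *Let $h:\mathcal F\to\mathbb R$ satisfy $B(M,\sigma)\le\mathbf Eh(M)$ for all $M$. Then there is an estimate $T$ with $\mathbf E\|T(Y)-m\|^2\le h(m)$ for all $m\in\mathcal F$. In particular, $R(\sigma)=\sup_MB(M,\sigma)$, and a minimax estimate exists.*

**Lemma 2.** *a) For $t\in(0,1]$,*

$$t^2R(\sigma)\le R(t\sigma)\le R(\sigma),\qquad t^2R(\sigma,\Delta)\le R(\sigma,t\Delta)\le R(\sigma,\Delta).$$

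*The second pair of inequalities also holds for $R^{\det}$.*

*b) The minimax risk of estimates based on $A$ alone lies between $\min\{R(\sigma),\Delta^2\}$ and $\Delta^2$, both for random and for deterministic $A$.*

**Proof.** a) The upper bounds follow from monotonicity. If $(Y,A)$ are data for $m$, then $(tY,tA)$ are data for $tm\in\mathcal F$ with parameters $(t\sigma,t\Delta)$. Estimating $tm$ and dividing by $t$ gives

$$t^2R(\sigma,\Delta)\le R(t\sigma,t\Delta)\le R(\sigma,t\Delta).$$

The same argument applies to $R(\sigma)$ and $R^{\det}$.

b) The estimate $A$ has risk at most $\Delta^2$. For the lower bound, let $0<\rho<\min\{\sqrt{R(\sigma)},\Delta\}$. By Lemma 1, some $M$ has $v(M)\ge B(M,\sigma)>\rho^2$. The smallest ball containing its support therefore has radius $r>\rho$. Multiply the support by $\rho/r$, and let $A$ be the center of the rescaled ball. This $A$ satisfies (4) for every rescaled support point, and $T(A)$ has distance at least $\rho$ from one of them. □

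The third lemma, also proved in the Appendix, compares repeated and refined designs.

**Lemma 3.** *Under the assumptions of Corollary 2, $R_n(\sigma/\sqrt j)/R_{jn}(\sigma)\to1$ for every $j\in\mathbb N$.*

### 4.2 An inequality for Bayes risks

Convexity enters through the following lemma.

**Lemma 4.** *For every $M$ and $w\in(0,1]$,*

$$B(M,\sigma)\le R(w\sigma)+(1-\kappa(w))\,v(M).\tag{12}$$

*For every integer $k\ge2$ and every $z\in[0,1]$,*

$$B(M,\sigma)\le z^2k^2R(\sigma/k)+(1-z)^2\frac{k}{k-1}\,v(M).\tag{13}$$

**Proof.** We may assume $v=v(M)>0$. Let $\lambda_1,\dots,\lambda_k\in(0,w]$ have sum one. Let $M_1,\dots,M_k$ be independent copies of $M$, independent of $W$. By convexity, $\bar M=\sum_i\lambda_iM_i$ takes values in $\mathcal F$. Set

$$X_i=M_i-\mathbf EM,\qquad f=\mathbf E\{\bar M\mid\bar{\mathbf M}+w\sigma W\}-\mathbf EM,\qquad c_i=\mathbf E\langle f,X_i\rangle .$$

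Since $B(\bar M,w\sigma)\le R(w\sigma)$, we have

$$R(w\sigma)\ge\mathbf E\Big\|f-\sum_i\lambda_iX_i\Big\|^2=\mathbf E\|f\|^2-2\sum_i\lambda_ic_i+v\sum_i\lambda_i^2 .\tag{14}$$

*In the first step* we turn $f$ into an estimate of a single $M_j$. Let $f_j=\mathbf E\{f\mid M_j,W\}$. Integrating out the $M_i$ with $i\ne j$ shows that $f_j$ is a function of $\lambda_j\mathbf M_j+w\sigma W$ alone. For each real $t$, the variable $\mathbf EM+tf_j$ is thus an estimate of $M_j$ from data with noise level $w\sigma/\lambda_j\ge\sigma$. Since $\mathbf E\langle f_j,X_j\rangle=c_j$, it follows that

$$B(M,\sigma)\le\mathbf E\|tf_j-X_j\|^2=t^2\,\mathbf E\|f_j\|^2-2tc_j+v .\tag{15}$$

The variables $X_i$, $i\ne j$, are centered, mutually independent and independent of $(M_j,W)$. So they are orthogonal to each other and to $f_j$. Bessel's inequality, applied to $f-f_j$, gives

$$\mathbf E\|f\|^2=\mathbf E\|f_j\|^2+\mathbf E\|f-f_j\|^2\ge\mathbf E\|f_j\|^2+\sum_{i\ne j}\frac{c_i^2}v .\tag{16}$$

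*In the second step* we prove (12). Take for the $\lambda_i$ the nonzero entries of a maximizer in (6); they sum to one. Choose $j$ with $c_j$ maximal. By (14), (16) and (15) with $t=1$,

$$R(w\sigma)\ge\mathbf E\|f_j\|^2-2c_j+\kappa(w)v\ge B(M,\sigma)-v+\kappa(w)v .$$

*In the third step* we prove (13). Take $\lambda_i=w=1/k$. By symmetry, all $c_i$ have a common value $c$. From (14) and (16),

$$\mathbf E\|f_1\|^2\le R(\sigma/k)+2c-\frac vk-\frac{(k-1)c^2}v .$$

Insert this in (15) and write $y=tc$. Maximizing over $y$ gives

$$\begin{aligned}B(M,\sigma)&\le t^2R(\sigma/k)+v\Big(1-\frac{t^2}k\Big)+2(t-1)y-\frac{(k-1)y^2}v\\&\le t^2R(\sigma/k)+v\Big(1-\frac{t^2}k+\frac{(t-1)^2}{k-1}\Big)\\&=t^2R(\sigma/k)+\frac{(k-t)^2}{k(k-1)}\,v .\end{aligned}$$

Now put $t=kz$. □

### 4.3 Proof of Theorem 1

Suppose that $b,c\ge0$ satisfy $B(M,\sigma)\le b+c\,v(M)$ for all $M$. For every $a\in H$ we have $v(M)\le\mathbf E\|a-M\|^2$. So Lemma 1 provides an estimate $T_a$ with

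$$\mathbf E\|T_a(Y)-m\|^2\le b+c\|a-m\|^2\qquad(m\in\mathcal F).$$

Fix $\varepsilon>0$ and a dense sequence in $H$, and let $a(A)$ be its first term within distance $\varepsilon$ of $A$. The estimate $T_{a(A)}(Y)$ is measurable. By independence of $A$ and $W$, its risk is at most $b+c(\Delta+\varepsilon)^2$. Hence $R(\sigma,\Delta)\le b+c\Delta^2$.

Together with (12), this proves a). For b), the case $k=1$ is trivial. For $k\ge2$, use (13) and the identity

$$\min_{0\le z\le1}\{z^2x+(1-z)^2y\}=(1/x+1/y)^{-1}\qquad(x,y>0).\qquad\square$$

### 4.4 Proof of Theorem 2

Write $R=R(\sigma)$, and call $\mathbf m+\sigma s^{-1/2}W$ a *sample of precision $s$*. By sufficiency of the weighted mean, independent samples are equivalent to one sample whose precision is the sum of theirs. Let $S_s$ be a minimax estimate for precision $s$. Its risk is at most $R(\sigma/\sqrt s)$, and for $s\le1$ this is at most $R/s$ by Lemma 2.

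**Proof of a).** Let $s>0$ and $u\in(0,1]$ satisfy $uR(\sigma/\sqrt s)\le\Delta^2$. Let $U$ and $Y'$ be independent samples for $m$ with precisions $s$ and $u$. Then $\sqrt u\,Y'$ is a sample (1) for $\sqrt u\,m\in\mathcal F$. The variable $A=\sqrt u\,S_s(U)$ is independent of it and satisfies (4) for $\sqrt u\,m$.

Every estimate $T$ thus yields an estimate $u^{-1/2}T(\sqrt u\,Y',A)$ of $m$, based on total precision $s+u$. Consequently,

$$R(\sigma,\Delta)\ge u\,R\big(\sigma/\sqrt{s+u}\big).$$

The choice $u=\Delta^2/(\Delta^2+R)$, $s=1-u$ is allowed because $uR/s=\Delta^2$. It gives (9). If $\Delta^2\ge R$, the choice $s=u=1$ is allowed and gives the second assertion. □

For part b) we need two published results.

**(B)** (Borell (1982).) Let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^n$, let $q\in(0,1)$, and let $g\ge0$ be bounded and measurable. Then

$$\mathbf E\log\mathbf E\big\{g(\sqrt{1-q}\,\xi+\sqrt q\,\xi')\mid\xi\big\}\ge\frac1q\log\mathbf E\{g(\xi)^q\} .$$

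This is reverse hypercontractivity with exponents $0$ and $q$.

**(GSV)** (Guo, Shamai and Verdú (2005).) Let $\theta$ be a finitely valued random vector, independent of $W$. The mutual information satisfies

$$I(\theta;\theta+x^{-1/2}W)=\frac12\int_0^x\mathbf E\big|\theta-\mathbf E\{\theta\mid\theta+t^{-1/2}W\}\big|^2\,dt\qquad(x>0),$$

where $|\cdot|$ is the Euclidean norm. The integrand is nonincreasing in $t$.

**Proof of b).** We condition the artificial data of part a) to have error at most $\Delta$, and show that this reveals little about $m$. Set

$$u=\frac{\Delta^2}{\Delta^2+(1+\eta)R},\qquad s=1-u,\qquad q=\frac\eta{1+\eta},$$

$$D_m=\{y\in\mathbb R^n:\ u\,\|S_s(y)-m\|^2\le\Delta^2\}.$$

Since $\Delta^2/u=(1+\eta)R/s$, Markov's inequality shows that a sample of precision $s$ for $m$ lies in $D_m$ with probability at least $q$.

*In the first step* we construct the artificial data. Fix $M$, and let $V$ be a sample for $M$ of precision $(1+\eta)s$. Let $Q_V$ be the normal distribution with mean $V$ and independent coordinates of variance $q\sigma^2/s$. Given $(M,V)$, draw $U$ from $Q_V(\,\cdot\mid D_M)$.

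Given $M=m$, we can write $V=\mathbf m+\sigma s^{-1/2}\sqrt{1-q}\,\xi$. Apply (B) with $g(z)=\mathbf 1\{\mathbf m+\sigma s^{-1/2}z\in D_m\}$ and average over $m$. This gives

$$\mathbf E\log\frac1{Q_V(D_M)}\le\frac1q\log\frac1q\le\frac2{\eta^2}.$$

The left side is the expected Kullback–Leibler divergence of the conditional law of $U$ from $Q_V$. Since $Q_V$ depends on $V$ only, we obtain

$$I(M;U\mid V)\le2/\eta^2 .\tag{17}$$

*In the second step* we compare Bayes risks at the design points. Let $Y'$ and $Z$ be samples for $M$ with precisions $u$ and $\eta$. Their errors are independent of each other and of $(M,V,U)$. Then

$$I(M;U\mid V,Y')\le I(M,Y';U\mid V)=I(M;U\mid V).$$

The chain rule and (17) therefore give

$$I(M;Z\mid V,Y')\le\frac2{\eta^2}+I(M;Z\mid U,V,Y').\tag{18}$$

For an observation $X$ put $e(X)=(\mathbf E\|M-\mathbf E\{M\mid X\}\|^2)^{1/2}$. Define $e_n(X)$ in the same way with $\|f\|_n^2=\frac1n\sum_if(i/n)^2$. Applying (GSV) to the conditional distributions of $\mathbf M$ yields

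$$I(M;Z\mid V,Y')\ge\frac{n\eta}{2\sigma^2}\,e_n(V,Y',Z)^2,\qquad I(M;Z\mid U,V,Y')\le\frac{n\eta}{2\sigma^2}\,e_n(U,V,Y')^2 .$$

With (18), this implies $e_n(V,Y',Z)\le e_n(U,V,Y')+2\sigma/\sqrt{n\eta^3}$.

The function $M-\mathbf E\{M\mid X\}$ is $2L$-Lipschitz. Comparing it with a step function gives $|e(X)-e_n(X)|\le2L/n$. Hence

$$e(V,Y',Z)\le e(U,V,Y')+\zeta,\qquad\text{where }\ \zeta=\frac{2\sigma}{\sqrt{n\eta^3}}+\frac{4L}n .\tag{19}$$

*In the third step* we return to minimax risks. The total precision of $(V,Y',Z)$ is $(1+\eta)s+u+\eta\le1+2\eta$. So

$$e(V,Y',Z)^2\ge B\big(M,\sigma/\sqrt{1+2\eta}\big).$$

Conditionally on $(M,U)$, the function $\sqrt u\,S_s(U)$ is deterministic and lies within distance $\Delta$ of $\sqrt u\,M$, while $\sqrt u\,Y'$ is a sample (1) for $\sqrt u\,M$. Using the estimates $u^{-1/2}T(\sqrt u\,Y',\sqrt u\,S_s(U))$ of $M$, we get

$$e(U,V,Y')^2\le R^{\det}(\sigma,\Delta)/u .$$

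Insert both bounds in (19) and take the supremum over $M$. Lemmas 1 and 2 give

$$R^{\det}(\sigma,\Delta)\ge uR\Big(\frac1{\sqrt{1+2\eta}}-\frac\zeta{\sqrt R}\Big)_+^2 .$$

Finally, $uR\ge(1+\eta)^{-1}R\Delta^2/(R+\Delta^2)$ and $((1+\eta)(1+2\eta))^{-1/2}\ge1-2\eta$. This proves (10). □

### 4.5 Proof of Theorem 3

On trigonometric polynomials of degree less than $n/2$, the norms $\|\cdot\|$ and $\|\cdot\|_n$ agree. So in both parts the empirical Fourier coefficients are sufficient. They are independent and normal, with the true coefficients as means and with variance $\epsilon^2=\sigma^2/n$.

a) The ordinary least squares estimate $\hat m$ is unbiased and minimax, with constant risk $R(\sigma)=(2J+1)\epsilon^2$. The weighted estimate equals $w\hat m+(1-w)\Pi A$, where $\Pi$ is the orthogonal projection onto $\mathcal F$. By independence, its risk is at most

$$w^2R(\sigma)+(1-w)^2\Delta^2=\frac{R(\sigma)\Delta^2}{R(\sigma)+\Delta^2}.$$

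This matches (9).

b) Let $\ell=\sqrt{2\log J}$, so that $\tau=\epsilon\ell$. The class consists of the functions $\sum_j\theta_j\varphi_j$ with $\theta_j\ge0$ and $\sum_j\theta_j\le\tau$.

Soft thresholding of a $N(\mu,1)$ variable at level $\ell$ has risk at most $e^{-\ell^2/2}+\min\{\mu^2,1+\ell^2\}$ (cf. Donoho and Johnstone (1994)). Apply this to each coefficient at noise level $w\epsilon$. By (6), with $\lambda_j=\min\{\theta_j/\tau,w\}$,

$$\begin{aligned}R_n(w\sigma)&\le w^2\epsilon^2+(1+\ell^{-2})\sup_\theta\sum_j\min\{\theta_j,w\tau\}^2\\&\le(\kappa(w)+o(1))\,\tau^2 .\end{aligned}\tag{20}$$

For the lower bound fix $b\in(0,1)$. Let $M=b\tau\varphi_\nu$ with $\nu$ uniform on $\{1,\dots,J\}$, and let $Z_j$ be the empirical coefficients at noise level $\epsilon$. The posterior probabilities $\pi_j$ of $\{\nu=j\}$ are proportional to $\exp(b\ell^2Z_j/\tau)$. In probability, $Z_\nu/\tau\to b$ and $\max_{j\ne\nu}Z_j/\tau\to1$. Thus

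$$\pi_\nu\le\exp\Big(b\ell^2\,\frac{Z_\nu-\max_{j\ne\nu}Z_j}\tau\Big)\to0\quad\text{in probability}.$$

It follows that $B(M,\sigma)\ge b^2\tau^2\,\mathbf E(1-\pi_\nu)^2=(b^2-o(1))\tau^2$. The zero estimate gives $R_n(\sigma)\le\tau^2$. Letting $b\uparrow1$, we conclude that $R_n(\sigma)/\tau^2\to1$.

The artificial datum $A=0$ satisfies (4) with $\Delta=\tau$ for every $m\in\mathcal F_n$. Hence $R_n^{\det}(\sigma,\tau)=R_n(\sigma,\tau)=R_n(\sigma)$. Now (7) gives $R_n(w\sigma)\ge(\kappa(w)-o(1))\tau^2$, which matches (20). Substituting these limits in (7) and (8) proves the asymptotic equalities.

Finally, Lemma 2 gives $R_n^{\det}(\sigma,\sqrt{R_n(\sigma)})\ge R_n(\sigma)^2/\tau^2$. Therefore

$$1\le G_n\le G_n^{\det}\le\tau^2/R_n(\sigma)\to1 .\qquad\square$$

## Appendix: Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** Let $P_m$ be the distribution of $Y$, and let $\mathcal H$ be the Hilbert space $L_2(P_0;H)$. All $P_m$ are equivalent, so the risk $r_m(T)=\int\|T-m\|^2dP_m$ is well defined on $\mathcal H$. It is convex, and it is lower semicontinuous by Fatou's lemma. The sets

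$$C_{m,\varepsilon}=\{T\in\mathcal H:\ r_m(T)\le h(m)+\varepsilon\}\qquad(m\in\mathcal F,\ \varepsilon>0)$$

are therefore weakly closed. The set $C_{0,1}$ is bounded and hence weakly compact. So it suffices to show that $C_{m_1,\varepsilon}\cap\dots\cap C_{m_l,\varepsilon}$ is nonempty for all $m_1,\dots,m_l\in\mathcal F$ and $\varepsilon>0$.

Consider the set of all $z\in\mathbb R^l$ for which some $T\in\mathcal H$ satisfies $z_i\ge r_{m_i}(T)-h(m_i)$ for every $i$. This set is nonempty, convex and closed under increasing coordinates. Suppose it does not contain $(\varepsilon,\dots,\varepsilon)$. Then separation gives a probability vector $(\pi_i)$ with

$$\sum_i\pi_i\big(r_{m_i}(T)-h(m_i)\big)\ge\varepsilon$$

for every bounded $T$. The posterior mean for the prior $(\pi_i)$ is bounded, and by assumption it makes the left side nonpositive. This is a contradiction.

For the last assertion, take the constant function $h=\sup_MB(M,\sigma)$, which is at most $R(\sigma)$. □

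**Proof of Lemma 3.** Let $L$ be a common Lipschitz constant. Let $P_m$ be the distribution of the data at the points $i/(jn)$, $i\le jn$. Let $Q_m$ be their distribution when the $i$-th point is moved to $\lceil i/j\rceil/n$. The two minimax risks are $R_{jn}(\sigma)$ and, by sufficiency, $R_n(\sigma/\sqrt j)$.

Each mean changes by at most $L/n$. Under either distribution, $\log(dP_m/dQ_m)$ is therefore normal with mean $\pm d^2/2$ and variance $d^2$, where $d^2\le jL^2/(n\sigma^2)$. For fixed $\varepsilon>0$, its absolute value exceeds $\varepsilon$ with probability $O(e^{-cn})$ for some $c>0$, uniformly in $m$.

Projecting an estimate onto the closure of $\mathcal F$ does not increase its loss and makes the loss uniformly bounded. Hence each of the two minimax risks is at most $e^\varepsilon$ times the other, plus $O(e^{-cn})$.

It remains to see that this remainder is negligible. Fix two distinct elements of $\mathcal F$. At noise level $\sigma\sqrt n$, the Kullback–Leibler divergence between their data distributions is bounded in $n$. The two-point bound gives $R_n(\sigma\sqrt n)\ge c'>0$, and Lemma 2 then gives $R_n(\sigma)\ge c'/n$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. □
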